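# Closed-Form Reductions for Potential-Based Flows: Solvable and Irreducible Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive potential network with the law $\pi_u-\pi_v=\beta_a\operatorname{sgn}(x_a)|x_a|^r$, one source, and one sink behaves like a single arc. For series-parallel networks, the resistance of this arc has an explicit formula. We determine how far such formulas extend. Let $r>0$, $r\ne1$, and let every arc lie on a path between source and sink. Then a formula in the $\beta_a$ built from arithmetic operations, roots, exponentials, logarithms, and integrals exists only for series-parallel networks, unless $r\in\{2,1/2\}$. For these two orders, the Wheatstone bridge is the only composition that can be added. The proof rests on two theorems about the 3-connected cores of networks with arbitrary balances. For $r=p/q$ in lowest terms, a core with $m$ arcs and $\mu$ independent cycles has algebraic degree $p^\mu q^{m-1-\mu}$ and full symmetric Galois group. For irrational $r$, its solution has transcendence degree $0$ or $m-1$, up to scaling, over every differential field containing the resistances. Consequently, no closed-form presolving reduces a core to networks of smaller degree (rational $r$, degree at least five) or to networks with fewer arcs (irrational $r$).

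## 1. Introduction

This paper is about the limits of exact reduction techniques for *potential-based flows*. In the homogeneous model, the potential drop along an arc is its resistance times the signed $r$-th power of its flow. The orders $r=1$, $r=2$, and $r=1.852$ describe DC power, gas, and water networks. All networks considered here are passive, i.e., they contain no switches.

Groß, Pfetsch, Schewe, Schmidt, and Skutella [14] prove two statements on networks with one source $s$ and one sink $t$. Every such network is equivalent to a single arc with some resistance $\beta_{st}$ (their Theorem 3.6). If the network is series-parallel, then $\beta_{st}$ can be written down without solving a flow problem (their Theorem 4.3). The same formulas yield a presolving method that removes up to 76 % of the arcs of realistic instances. For $r=1$, linear algebra gives a formula on every graph. One may therefore hope for further rules for $r\ne1$, possibly nonlocal ones or ones that use transcendental functions.

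We settle this question for every real order $r>0$ with $r\neq1$. Suppose that every arc lies on an $s$-$t$-path. For $r\notin\{2,1/2\}$, we show that $\beta_{st}$ has a closed form on some open set of resistances if and only if the network is series-parallel. Thus, Theorem 4.3 of [14] is best possible for water networks. For $r\in\{2,1/2\}$, and hence for gas networks, it extends to networks built by series, parallel, and Wheatstone compositions, and no further.

We also bound what partial reductions can achieve, for arbitrary fixed supplies and demands. Splitting off subnetworks that act as single arcs decomposes a network into series pairs, parallel pairs, and 3-connected *cores*. For $r=p/q$ in lowest terms, we assign to a network with $n$ nodes and $m$ arcs the degree $p^{m-n+1}q^{n-2}$. We prove that a core of degree at least five cannot be solved by closed-form steps together with any number of calls to an exact solver for networks of smaller degree. For irrational $r$, the same holds for every core and a solver for networks with fewer arcs. These results concern exact formulas and do not restrict numerical approximation.

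Section 2 introduces the model and reviews earlier work. Section 3 collects three lemmas. We compute the Galois group of a core for rational orders in Section 4 and prove a transcendence theorem for irrational orders in Section 5. Section 6 derives the lower bound for reductions and the classification of closed forms.

## 2. Basic Model

### 2.1. Passive Networks

Let $G=(V,A)$ be a connected directed graph with $n$ nodes and $m$ arcs, and let $b\in\mathbb R^V\setminus\{0\}$ have sum zero. Given an order $r>0$ and resistances $\beta\in\mathbb R^A_{>0}$, a potential-based $b$-flow has net outflow $b_v$ at each node $v$ and satisfies
$$\pi_u-\pi_v=\beta_a\operatorname{sgn}(x_a)|x_a|^r,\qquad a=(u,v)\in A. \tag{1}$$
The flow $x$ is the unique minimizer of $\sum_a\beta_a|x_a|^{r+1}$ among all $b$-flows; see [7] and [14, Section 3]. The minimum is the *power loss* $W(\beta)=\sum_vb_v\pi_v$. Uniqueness of the minimizer gives
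$$\partial_aW=|x_a|^{r+1},\qquad\text{where }\partial_a:=\partial/\partial\beta_a. \tag{2}$$
For one unit of flow from $s$ to $t$, we have $W=\beta_{st}$. Throughout, $G$, $b$, and $r$ are fixed and $\beta$ varies.

It is convenient to keep only the linear algebra. Let $E=A\cup\{0\}$, and let $L\subseteq\mathbb R^E$ consist of all $(x,x_0)$ such that $x$ has net outflow $x_0b$. More generally, we call a subspace $L\subseteq\mathbb R^E$ a *network* if coordinate $0$ vanishes identically on neither $L$ nor $L^\perp$. Its *flow* minimizes the above sum subject to $x\in L$ and $x_0=1$. Its *drop vector* $y\in L^\perp$ has the right-hand sides of (1) as entries, and $y_0=-W$. Put
$$\mu=\dim L-1,\qquad \nu=\dim L^\perp-1,\qquad\text{so that }\mu+\nu=m-1.$$
For a graph, $\mu=m-n+1$ and $\nu=n-2$. If $r=p/q$ in lowest terms, the *degree* of the network is $N=p^\mu q^\nu$.

### 2.2. Cores

The minimal supports of nonzero vectors in $L$ are the circuits of a matroid on $E$. In the $s$-$t$-case, this is the cycle matroid of $G+st$. We refer to Oxley [21] for standard facts on matroids. Writing $L|_S$ for the projection to the coordinates in $S$, the connectivity function is
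$$\lambda(S)=\dim L|_S+\dim L^\perp|_S-|S|.$$
A network is *connected* if $\lambda(S)\ge1$ for all $\emptyset\ne S\subsetneq E$. It is *prime* if, in addition, $m\ge3$ and $\lambda(S)\ge2$ whenever $|S|,|E\setminus S|\ge2$. In other words, its matroid is 3-connected and has at least four elements. In a prime network, any two coordinates are linearly independent on $L$ and on $L^\perp$. Moreover, deleting or contracting one element leaves a connected matroid.

A set $S\subseteq A$ with $\lambda(S)=0$ carries no flow and can be removed. So let $L$ be connected, and let $S\subsetneq A$ satisfy $|S|\ge2$ and $\lambda(S)=1$. The vectors of $L$ supported in $S$ form the kernel of a nonzero linear form $\varphi$ on $L|_S$. We *split* $L$ into the connected networks
$$L_1=\{(x_S,\varphi(x_S)):x\in L\},\qquad L_2=\{(x_{E\setminus S},\varphi(x_S)):x\in L\}.$$
The new coordinate is the element $0$ of $L_1$ and an arc of $L_2$. Let $W_i$ and $x^{(i)}$ be the power loss and flow of $L_i$. Minimizing first over $x_S$ with $\varphi(x_S)$ fixed gives
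$$W(\beta)=W_2\big(\beta_{A\setminus S},W_1(\beta_S)\big),\qquad x_S=\varphi(x_S)\,x^{(1)}_S. \tag{3}$$

Repeated splitting ends with networks that are prime or have at most two arcs; this is the decomposition of Cunningham and Edmonds [9]. We call the prime ones the *cores*. Up to scaling of coordinates, the others are single arcs, series pairs, or parallel pairs, which are solved by [14, Lemma 4.2].

### 2.3. Computations

Our notion of an exact reduction is deliberately generous.

**Definition 2.1.** Let $\Omega\subseteq\mathbb C^A$ be a connected open set that meets $\mathbb R^A_{>0}$. A *computation* starts with the complex constants and the functions $\beta_a$. It makes further holomorphic functions on $\Omega$ available by finitely many steps of the following kinds.

- A *closed-form step* adds a sum, product, or quotient of available functions. Alternatively, it adds a function $f$ such that all $\partial_af$ are available, or such that all $\partial_af/f$ are available.
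- A *root step of degree $k$* adds a root of a monic polynomial of degree $k$ with available coefficients.
- A *solver call* specifies a network of order $r$ by available functions, namely its resistances and a basis of its subspace. At the real points of $\Omega$, these data are real and the resistances are positive. The call adds functions that equal the flow and the drop vector of this network at the real points.

A function has a *closed form* on $\Omega$ if it is produced by closed-form steps alone.

Closed forms include radicals, real powers, exponentials, logarithms, and integrals. Since $\Omega$ may be arbitrarily small, formulas with case distinctions are covered as well. We shrink $\Omega$ whenever convenient.

### 2.4. Known Results

Klimm et al. [17] show that gas networks with three terminals have no equivalent networks of bounded size. Chen [5] extends this to all $r\ne1$ and proves a lower bound for approximate replacements. Both ask for one replacement that is valid for all balances. Their bounds do not apply to two terminals or to replacements that depend on $b$. Explicit and algebraic treatments of gas networks are given in [6, 13]. For integer $r$, counting complex solutions is related to the distance degrees of Kubjas et al. [18]. We know of no published converse to the series-parallel formula.

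Galois groups are used as lower bounds by Bajaj [2] and, with root steps of bounded degree, by Bannister et al. [3]. Owen and Power [20] relate 3-connectivity to unsolvability for planar distance constraints. Esterov [12] treats sparse systems with general coefficients, which our systems do not have.

Several of our arguments have antecedents. Lemma 3.2 contains a form of Varchenko's reality theorem [24], and the ramification of the product map in that lemma is studied in [16]. The uniqueness claim of Lemma 4.2 is close to an irreducibility theorem of Denham et al. [10]. Section 5 uses the method of Ax [1] and Rosenlicht [22, 23]. Its conclusion has the form of Nishioka's theorem on the first Painlevé equation [19].

## 3. Zero Flows and Balanced Elements

Products, quotients, and powers of vectors are taken coordinatewise, $e_a$ is a unit vector, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form. "General" means outside a proper algebraic subset.

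Let $U,Y\subseteq\mathbb C^A$ be the complexifications of $L|_A$ and $L^\perp|_A$. Both projections are injective, so vectors $v\in U$ and $w\in Y$ have well-defined further coordinates $v_0$ and $w_0$. These satisfy $\langle v,w\rangle=-v_0w_0$. Counting dimensions gives
$$Y^\perp=\{v\in U:v_0=0\},\qquad U^\perp=\{w\in Y:w_0=0\}.$$

Let $T=(\mathbb C^*)^A/\mathbb C^*$. Logarithmic derivatives identify its tangent spaces with $\mathfrak t=\mathbb C^A/\mathbb C\mathbf 1$. Let $X$ be the set of pairs $(x,y)\in\mathbb P(U)\times\mathbb P(Y)$ with $x_ay_a\neq0$ for all $a\in A$. For a connected network, $X$ and $T$ both have dimension $m-1$. The tangent space of $X$ at $(x,y)$ is the product of the subspaces $U/x=\{v/x:v\in U\}$ and $Y/y$ of $\mathfrak t$. With $\rho=y/x$, we have
$$U/x\cap Y/y=\mathcal K(\rho)/x,\qquad\text{where }\mathcal K(\rho)=\{v\in U:\rho v\in Y\}.$$

We call $(x,y)$ *regular* if $\dim\mathcal K(\rho)=1$ or, equivalently, $\mathfrak t=U/x\oplus Y/y$. Points with $\rho>0$ are regular. Otherwise, there is a nonzero $v\in\mathcal K(\rho)$ with $v_0=0$, and then $0=\langle\bar v,\rho v\rangle>0$.

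**Lemma 3.1.** *Let the network be connected.*

1. *Let $p,q\ge1$ be integers and let $S\subseteq E$ with $A\not\subseteq S$. Consider all $x\in U$, $y\in Y$ that vanish on $S$ and have no zero on $A\setminus S$. The points of $T$ that are proportional on $A\setminus S$ to such a vector $y^q/x^p$ lie in a subvariety of codimension at least $\lambda(S)$. If $0\in S$, the codimension is at least $\lambda(S)+1$.*
2. *For every $r>0$, all arcs carry nonzero flow on a dense open set of resistances. There, $\beta\mapsto(x,y)$ is analytic and is an open map to the real points of $X$.*

*Proof.* The equations $x_S=y_S=0$ have rank $|S|+\lambda(S)$. Hence the pairs in (1), if there are any, form a variety of dimension $m-1-|S|-\lambda(S)$ in $\mathbb P(U)\times\mathbb P(Y)$. There are $|A\setminus S|-1$ independent ratios on $A\setminus S$. Subtracting proves (1).

The same count over the reals shows that the resistances with a zero flow form a null set. This set is closed since the flow is continuous in $\beta$. On its complement, the implicit function theorem gives analyticity. Finally, $(x,y)$ determines $\beta$ up to scaling by the law (1), and the dimensions agree, so the map is open. □

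We call a real vector $\xi$ *Lorentzian* if its entries sum to zero, one entry is negative, and all others are positive. Put
$$H_\xi=\{\eta\text{ real}:\langle\xi,\eta\rangle=0\}/\mathbb R\mathbf 1.$$
The form $\sum_i\xi_i\eta_i\eta_i'$ is well defined on $H_\xi$. It is positive definite, as one sees from representatives that vanish at the negative entry. We use it as the inner product of $H_\xi$.

**Lemma 3.2.** *Let $Z\subseteq\mathbb C^I$ be a subspace defined over $\mathbb R$. Let $\xi=vy$ be Lorentzian, where $v\in Z^\perp$ and $y\in Z$.*

1. *Up to scalars, $v$ and $y$ are real. The space $H_\xi$ is the orthogonal direct sum of the real parts of $Z/y$ and $Z^\perp/v$.*
2. *The product map from $\mathbb P(Z^\perp)\times\mathbb P(Z)$ to $\mathbb P(\mathbf 1^\perp)$ is locally invertible at $(v,y)$. Its inverse satisfies $d\log y=P\,d\log\xi$, where $P$ is the orthogonal projection onto $Z/y$.*
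3. *If $\xi=v'y'$ is a second such factorization, with projection $P'$, then $(P-P')(y'/y)=y'/y$.*

*Proof.* Let $\xi_k<0$ and scale so that $y_k=1$. The vector $\zeta=\bar y/y$ has entries of modulus one, and $\langle\xi,\zeta\rangle=\langle v,\bar y\rangle=0$. Thus $\sum_{i\ne k}\xi_i(1-\zeta_i)=0$, which forces $\zeta=\mathbf 1$. The two subspaces lie in $H_\xi$, are orthogonal, and have dimensions adding up to $|I|-2$. This proves (1). Part (2) follows from $d\log\xi=d\log v+d\log y$. For (3), the vector $y'/y=v/v'$ lies in the image of $P$ and in the kernel of $P'$. □

For $e\in E$, let $B_e\subseteq\mathbb P(U)\times\mathbb P(Y)$ be defined by $x_e=y_e=0$. For a prime network, $B_e$ is irreducible of dimension $m-3$. The next lemma says that $e$ can be balanced like a Wheatstone bridge if the flow is injected at a suitable other element.

**Lemma 3.3.** *In a prime network, every $B_e$ contains a real point $(x,y)$ for which $(x_fy_f)_{f\in E\setminus\{e\}}$ is Lorentzian.*

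*Proof.* Consider the coordinate hyperplanes in the affine space $\{x\in L:x_e=1\}$. The number of bounded regions equals the beta invariant of the matroid [25]. For a connected matroid with at least two elements, this invariant is positive [8], and it equals one only in the series-parallel case [4]. Hence there are at least two bounded regions.

Some hyperplane $x_k=0$ separates two of them, so the arrangement has vertices on both sides of it. Rescaling them gives vectors $x^+,x^-\in L$ of minimal support with $x_k^\pm=1$ and $x_e^+>0>x_e^-$.

Now let $k$ play the role of the element $0$. Consider the flow $x(\rho)$ of order one with positive resistances $\rho$ on $E\setminus\{k\}$. Put $\rho=\varepsilon$ on the support of $x^\pm$ and $\rho=1$ elsewhere. The power loss is $O(\varepsilon)$, so the coordinates outside the support tend to zero with $\varepsilon$. By minimality of the support, $x(\rho)\to x^\pm$. Thus $x_e(\rho)$ takes both signs.

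By Lemma 3.1(1), the resistances with at least two zero flows lie in an algebraic set of codimension at least two. Such a set does not disconnect the positive orthant. Hence there is a $\rho$ for which $x_e$ is the only zero. There, $x_fy_f=\rho_fx_f^2>0$ for $f\notin\{e,k\}$, and all products sum to zero. □

## 4. Rational Orders

In this section, the network is prime and $r=p/q\ne1$ is in lowest terms. We study the map
$$\Phi:X\to T,\qquad(x,y)\mapsto y^q/x^p.$$
On an open set where all flows have fixed nonzero signs, the law (1) gives $\Phi(x,y)=(\pm\beta_a^q)_{a\in A}$ with fixed signs. Exchanging $(L,p)$ with $(L^\perp,q)$ replaces $\Phi$ by $1/\Phi$. In the study of $\Phi$, we may therefore assume $p>q$. The critical points of $\Phi$ are exactly the points that are not regular.

**Lemma 4.1.** *A general fiber of $\Phi$ has $N=p^\mu q^\nu$ points.*

*Proof.* Let $\gamma\in T$ and choose $\alpha$ with $\alpha^q=\gamma$. Since $p$ and $q$ are coprime, $\tau\mapsto(\tau^q,\alpha\tau^p)$ is an isomorphism from $T$ onto $\{(x,y)\in T^2:y^q/x^p=\gamma\}$. Thus the fiber is the part in $T$ of
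$$\{\tau\in\mathbb P^{m-1}:\tau^q\in U,\ \alpha\tau^p\in Y\}. \tag{4}$$
This set is defined by $\nu$ equations of degree $q$ and $\mu$ equations of degree $p$. For general $\gamma$, it lies in $T$ by Lemma 3.1(1), and it is finite and reduced by generic smoothness. Bézout's theorem gives the claim. □

The next lemma is the place where nonlinearity is decisive.

**Lemma 4.2.** *Exactly one irreducible component $R$ of the critical locus has an image of dimension $m-2$. The map from $R$ to the closure $\Delta$ of this image is birational.*

*Proof. Uniqueness.* Let $R$ be such a component. It has dimension $m-2$, and $d\Phi$ has a one-dimensional kernel at its general point. Thus $\dim\mathcal K(\rho)=2$ there. Each such $\rho$ comes from only a curve in $X$, so these points $\rho$ fill a set of codimension at most two in $T$.

For $v,v'\in\mathcal K(\rho)$, put $w=\rho v$ and $w'=\rho v'$. Then $v_0w_0'=-\langle v,\rho v'\rangle=v_0'w_0$. Hence the linear forms $v_0$ and $w_0$ on $\mathcal K(\rho)$ are dependent, and some $v\ne0$ has $v_0=w_0=0$.

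Let $S\ni0$ be the zero set of this $v$. If $|S|\ge2$, then $\lambda(S)\geq2$, and Lemma 3.1(1) confines $\rho$ to codimension at least three. So $S=\{0\}$ at a general point of $R$.

Consider all triples $(v,w,x)$ with $(v,w)\in B_0\cap X$, $\dim\mathcal K(w/v)=2$, and $x\in\mathbb P(\mathcal K(w/v))$. They form a $\mathbb P^1$-bundle over a locally closed subset of $B_0$. Their images $(x,xw/v)$ cover a dense subset of $R$. Since $\dim B_0=m-3$, the base is dense in $B_0$, and the bundle is irreducible of dimension $m-2$. Thus $R$ is the closure of its image in $X$, which proves uniqueness.

*Existence.* Take $(v^0,w^0)\in B_0$ from Lemma 3.3, and put $\xi^0=v^0w^0$. This factorization belongs both to $Y^\perp\times Y$ and to $U\times U^\perp$. By Lemma 3.2, it extends in two ways to all $\xi$ near $\xi^0$:
$$\xi=vy=xw,\qquad v\in Y^\perp,\quad y\in Y,\quad x\in U,\quad w\in U^\perp. \tag{5}$$
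Here $v\in\mathcal K(y/x)$. For general $\xi$, we have $x_0\ne0=v_0$, so $(x,y)$ is critical.

Let $P$ and $Q$ be the orthogonal projections of $H_\xi$ onto $Y/y$ and $U/x$. At $\xi^0$, the derivative of $\xi\mapsto\Phi(x,y)$ is $qP-pQ$. The images of $P$ and $Q$ span $H_{\xi^0}$, because they contain $Y/w^0$ and $Y^\perp/v^0$.

Suppose that $qP\eta=pQ\eta=:\kappa$. Then $\kappa$ lies in both images, so in the inner product of $H_{\xi^0}$ we get
$$(\kappa,\kappa)=q(\eta,\kappa)=p(\eta,\kappa).$$
As $p\ne q$, this gives $\kappa=0$. Then $\eta$ is orthogonal to both images, so $\eta=0$. Hence the map is an immersion of a manifold of dimension $m-2$, and $R$ exists.

*Birationality.* At a general point of $R$, the vector $v$ found in the first step is unique up to scaling. It defines $\xi=vy=xw$ as in (5). By the second step, the resulting map from $R$ to $\mathbb P(\mathbf 1^\perp)$ is dominant. The vector $\xi$ annihilates $U/x$ and $Y/y$, and hence the image of $d\Phi$. So $\xi$ is the normal of $\Delta$ in logarithmic coordinates and depends only on $\Phi(x,y)$.

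Lorentzian vectors are Zariski dense in $\mathbf 1^\perp$. We can therefore choose a general point of $\Delta$ at which $\xi$ is Lorentzian and serves as a local coordinate on $\Delta$. Let $(x,y)$ and $(x',y')$ be preimages in $R$. Both are locally functions of $\xi$ with the same image under $\Phi$. Differentiating by Lemma 3.2(2) gives
$$P-P'=\tfrac pq\,(Q-Q').$$
If $x\ne x'$ in $\mathbb P(U)$, then $Q-Q'$ has the eigenvalue $1$ by Lemma 3.2(3). Then $P-P'$ has the eigenvalue $p/q>1$, which is impossible for a difference of orthogonal projections. Hence $x=x'$, so $Q=Q'$ and $P=P'$. Lemma 3.2(3) now yields $y=y'$. □

For $a\in A$, let $T_a$ be the torus obtained from $T$ by omitting coordinate $a$. Let $\Phi_a$ be the corresponding part of $\Phi$. It is also defined at general points of $B_a$. Let $D_a\subset T$ be the preimage of the closure of $\Phi_a(B_a)$.

Choose a hypersurface $\mathcal D\subset T$, containing $\Delta$ and all $D_a$, such that $\Phi$ restricts to a covering $X^\circ\to T^\circ=T\setminus\mathcal D$ with $N$ sheets. Its monodromy group $\Gamma$ is transitive, since $X$ is irreducible.

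Let $\gamma^*$ be a general point of a component $D$ of $\mathcal D$. As $\gamma$ approaches $\gamma^*$ in a transversal disk, each sheet converges to a point of the set (4) for $\gamma^*$. A small loop around $D$ only permutes sheets with the same limit. By Lemmas 3.1(1) and 4.2, each limit is of one of three types:

- (a) a regular point, which is the limit of only one sheet;
- (b) a general point of $R$, in which case $D=\Delta$ and there is only one such limit;
- (c) a general point of some $B_a$, in which case $D=D_a$.

Indeed, the zero set $S\subsetneq A$ of a limit outside $T$ satisfies $\lambda(S)\le1$, so it is a single arc.

We call two sheets *linked* if they are equal or their transposition belongs to $\Gamma$. This is an equivalence relation, and it is preserved by continuation along paths in $T^\circ$.

**Lemma 4.3.** *Sheets with the same limit are linked.*

*Proof. Local coordinates at $B_a$.* We claim that, at a general point of $B_a$, the restrictions of $\Phi_a$ to $\{x_a=0\}$ and to $\{y_a=0\}$ are locally invertible. It suffices to check this at the point $(x,y)$ of Lemma 3.3.

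After adding a multiple of $y$ and rescaling, a kernel vector is a pair $(v,w)\in U\times Y$ with $v_aw_a=0$ and $v/x=w/y$ on $A\setminus\{a\}$. Orthogonality of $L$ and $L^\perp$ gives
$$\sum_{f\in E\setminus\{a\}}x_fy_f\,(v_f/x_f-w_f/y_f)=0.$$
Hence $v/x=w/y$ also holds at the element $0$. Now apply Lemma 3.2(1) on $E\setminus\{a\}$, to the network with $a$ deleted if $v_a=0$ and with $a$ contracted if $w_a=0$. It shows that $(v,w)$ is a multiple of $(x,y)$, which proves the claim.

Fix a general point $z\in B_a$ and normalize some other arc coordinate to one. Write $\gamma=(\gamma',t)\in T_a\times\mathbb C^*$. By the claim, $\gamma'$ and $u=x_a$ are local coordinates at $z$, and
$$y_a=g(\gamma',u)\,\big(u-\varepsilon(\gamma')\big).$$
Here $g$ is holomorphic without zeros, and $\varepsilon$ is holomorphic and vanishes at $\Phi_a(z)$ but not identically. For fixed $\gamma'$, the map $\Phi$ becomes
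$$t=h(u)=g^q\,(u-\varepsilon)^q/u^p.$$

Choose $\delta>0$ such that $q|u\,\partial_ug/g|<(p-q)/2$ for $|u|\le\delta$. Choose $C$ such that $|h|<C$ for $|u|=\delta$. Both choices can be made uniformly for $\gamma'$ near $\Phi_a(z)$. For small $\varepsilon\ne0$, the function $h$ maps $\{|u|<\delta,\ |h|>C\}$ properly onto the disk $\{|t|>C\}\cup\{\infty\}$. This map has degree $p$ and is totally ramified over $\infty$. Its other critical points solve
$$p\varepsilon-(p-q)u+q\,u(u-\varepsilon)\,\partial_ug/g=0.$$
By Rouché's theorem, this equation has exactly one root $u^*$ with $|u^*|<\delta$, and the root is simple. It satisfies $u^*=p\varepsilon/(p-q)+O(\varepsilon^2)$. Thus $|h(u^*)|$ has order $|\varepsilon|^{q-p}$ and tends to infinity as $\varepsilon\to0$.

*Type (b).* The critical points $(\gamma',u^*)$ form a family of dimension $m-2$ on which $\Phi$ is injective. By Lemma 4.2, they form an open piece of $R$. So exactly two sheets meet at a general point of $R$. Moreover, $\Delta$ projects onto a dense subset of $T_a$, so $\Delta\ne D_a$. As this holds for every $a$, a small loop around $\Delta$ acts as the transposition of these two sheets.

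*Type (c).* Take $\gamma'$ general with $\varepsilon$ small. The monodromy of the $p$ local sheets is generated by a $p$-cycle $\sigma$ around $\infty$ and a transposition $\vartheta$ around $h(u^*)$. We may choose the loops so that $\sigma\vartheta$ is the monodromy along $|t|=2C$.

On this circle, exactly $q$ roots of $tu^p=g^q(u-\varepsilon)^q$ tend to zero with $\varepsilon$. They form an invariant set of $\sigma\vartheta$. Number the sheets modulo $p$ along $\sigma$, and write $\vartheta=(i,\ i+k)$ with $0<k<p$. Then $\sigma\vartheta$ has two cycles, of lengths $k$ and $p-k$. Hence $k\in\{q,p-q\}$, and $k$ is coprime to $p$.

By type (b), the sheets $i$ and $i+k$ are linked. Continuing along loops that represent powers of $\sigma$ and avoid $\mathcal D$ shows that $j$ and $j+k$ are linked for all $j$. So all $p$ sheets are linked, including the $q$ sheets that tend to $z$.

Finally, join the circle to any prescribed value $t\ne0$ by a path in $\mathbb C^*$. For small $\varepsilon$, the $q$ roots near zero remain the roots near zero along this path. So they are linked over that value as well. □

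**Theorem 4.4.** *Let the network be prime and let $r=p/q\ne1$ be in lowest terms. Consider a connected open set of resistances on which no flow vanishes. The ratios $x_a/x_{a'}$ and $y_a/y_{a'}$ generate an extension $F$ of $\mathbb C(\beta)$ of degree $N=p^\mu q^\nu$. Its Galois closure has the symmetric group $\mathfrak S_N$ as Galois group, and $F=\mathbb C(\beta)(W^q)$.*

*Proof.* By Lemma 4.3, the small loops around the components of $\mathcal D$ act trivially on the classes of linked sheets. These loops normally generate the kernel of $\pi_1(T^\circ)\to\pi_1(T)$. Hence the action on classes factors through $\pi_1(T)=\mathbb Z^A/\mathbb Z\mathbf 1$.

The divisors $\{x_a=0\}$ and $\{y_a=0\}$ of $\mathbb P(U)\times\mathbb P(Y)$ are pairwise distinct. The map $\Phi$ sends small loops around them to $-pe_a$ and $qe_a$. So $\pi_1(X^\circ)$ maps onto $\pi_1(T)$. It fixes the sheet of its base point, and therefore all of $\Gamma$ fixes the class of that sheet. By transitivity, there is only one class. Thus $\Gamma=\mathfrak S_N$.

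The monodromy group is the Galois group of $\mathbb C(X)$ over $\mathbb C(T)$; see [15]. The substitution $\gamma_a=\pm\beta_a^q$ is an abelian extension followed by a purely transcendental one. So the group over $\mathbb C(\beta)$ contains the alternating group $\mathfrak A_N$. The substitution is unramified over $T$, so the group still contains a transposition and equals $\mathfrak S_N$.

In particular, $F/\mathbb C(\beta)$ has no proper intermediate field. We have $x\in F^A$ and $W^q=\pm(y_0/y_a)^q\beta_a^qx_a^p\in F$. Suppose that $W^q\in\mathbb C(\beta)$. By (2), the functions $x_ay_a/W=\beta_a\partial_aW/W$ are rational, and hence so are all $x_a^{p+q}$. Then $F$ is generated by the $x_a$ and is an abelian extension of exponent dividing $p+q$. This is impossible for $N\ge3$. It is also impossible for $N=2$, where $p+q=3$. □

## 5. Irrational Orders

In this section, the network is again prime. For a regular point $z=(x,y)$, let $\Pi_z$ be the projection of $\mathfrak t$ onto $U/x$ along $Y/y$. Differentiating (1) gives
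$$d\log x=-\tfrac1r\,\Pi_z\,d\log\beta,\qquad d\log y=(1-\Pi_z)\,d\log\beta\qquad\text{in }\mathfrak t. \tag{6}$$
The projection $\Pi_z$ is rational in $z$ and does not involve $r$. We can therefore study it on the linear network.

The space $\mathcal K(\rho)$ is the kernel of an $(m-1)\times m$ matrix whose column $a$ is an affine function of $\rho_a$. Divide its signed maximal minors by their greatest common divisor. The result is a polynomial vector $\Theta(\rho)$, of degree at most one in each variable, with $\Theta\in U$ and $\rho\Theta\in Y$. The map $\rho\mapsto z=(\Theta,\rho\Theta)$ is a birational inverse of $(x,y)\mapsto y/x$. In particular, no $\Theta_a$ is zero.

For $\eta\in\mathbb C^A$, put $\partial_\eta=\sum_a\eta_a\rho_a\,\partial/\partial\rho_a$. Equation (6) with $r=1$ reads $\Pi_z\eta=-\partial_\eta\Theta/\Theta$. We call $\Theta_a$ *$\eta$-homogeneous* if $\partial_\eta\Theta_a/\Theta_a$ is constant.

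**Lemma 5.1.**

1. *Let $c\in\mathbf 1^\perp$ and suppose that $\langle c,\Pi_z\eta\rangle$ is independent of $z$. Then $\Theta_a$ is $\eta$-homogeneous whenever $c_a\ne0$.*
2. *If all $\Theta_a$ are $\eta$-homogeneous, then $\eta\in\mathbb C\mathbf 1$.*
3. *For distinct arcs $a$ and $k$, the polynomial $\Theta_a$ is not $e_k$-homogeneous.*

*Proof.* (1) The $\Theta_a$ are pairwise coprime as Laurent polynomials. Otherwise, at a general point of some hypersurface in the torus, $\Theta(\rho)$ would be a nonzero vector with two zeros. This contradicts Lemma 3.1(1).

By assumption, $\sum_ac_a\partial_\eta\Theta_a/\Theta_a$ is constant. Hence $\partial_\eta\Theta_a/\Theta_a$ is a Laurent polynomial if $c_a\ne0$. It is constant because the Newton polytope of $\partial_\eta\Theta_a$ is contained in that of $\Theta_a$.

(2) Write $\partial_\eta\Theta=\omega\Theta$ with a constant vector $\omega$. Differentiating $\Theta\in U$ and $\rho\Theta\in Y$ gives $\omega U\subseteq U$ and $(\omega+\eta)Y\subseteq Y$. A subspace that is invariant under a diagonal matrix is a direct sum along the level sets of the diagonal. Neither $U$ nor $Y$ splits in this way, because contracting or deleting $0$ leaves a connected matroid. So $\omega$ and $\omega+\eta$ are multiples of $\mathbf 1$.

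(3) Write $\Theta=\Theta^0+\rho_k\Theta^1$ with $\Theta^0,\Theta^1\in U$ independent of $\rho_k$. Let $\rho'$ be $\rho$ with entry $k$ set to zero. Then
$$\rho\Theta=\rho'\Theta^0+\rho_k\big(\rho'\Theta^1+\Theta^0_ke_k\big)+\rho_k^2\,\Theta^1_ke_k,$$
and all three coefficients lie in $Y$. Since $e_k\notin Y$ and $\Theta_k\neq0$, we get $\Theta_k^1=0$ and $\Theta^1\ne0$. Also $\Theta^0\ne0$, because the entries of $\Theta$ have no common factor. As $e_k\notin U$, neither vector vanishes on all of $A\setminus\{k\}$.

On $A\setminus\{k\}$, the pair $(\Theta^0,\rho\Theta^0)$ belongs to the network with $k$ contracted. The pair $(\Theta^1,\rho\Theta^1)$ belongs to the network with $k$ deleted. Both networks are connected and $\rho$ is general. Lemma 3.1(1) gives $\Theta_a^0\ne0$ and $\Theta_a^1\ne0$. □

We use the following result of Rosenlicht [23, Proposition 4]; see also Ax [1].

> Let $F$ be a finitely generated extension of a field $K$ of characteristic zero. Let $\kappa_1,\dots,\kappa_j\in K$ be linearly independent over $\mathbb Q$, and let $f_1,\dots,f_j\in F^*$. If $\sum_i\kappa_i\,\delta f_i/f_i=0$ for every $K$-derivation $\delta$ of $F$, then all $f_i$ are algebraic over $K$.

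Fix a set $\Omega$ on which the flow and the drop vector are holomorphic without zeros. By a *differential field*, we mean a field of meromorphic functions on $\Omega$ that contains $\mathbb C(\beta)$ and is closed under all $\partial_a$.

**Theorem 5.2.** *Let the network be prime, let $r$ be irrational, and let $K$ be a differential field. Then the field $F$ generated over $K$ by the ratios $x_a/x_{a'}$ and $y_a/y_{a'}$ has transcendence degree $0$ or $m-1$ over $K$. For $K=\mathbb C(\beta)$, the transcendence degree is $m-1$.*

*Proof.* Rescale $x$ and $y$ so that one fixed arc coordinate of each equals one. By (6), $F$ is a differential field. Let $d$ be its transcendence degree over $K$. The $K$-derivations of $F$ form an $F$-vector space of dimension $d$. For such a derivation $\delta$, put
$$\theta(\delta)=\delta y/y-r\,\delta x/x\ \in\ \mathfrak t\otimes F.$$
Since $\delta x\in U\otimes F$ and $\delta y\in Y\otimes F$, we have
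$$\delta x/x=-\tfrac1r\,\Pi_z\theta(\delta),\qquad \delta y/y=(1-\Pi_z)\theta(\delta). \tag{7}$$
In particular, $\theta$ is injective.

The commutator $[\partial_a,\delta]$ is again a $K$-derivation. Since $\partial_ay/y-r\,\partial_ax/x$ has entries in $\mathbb C(\beta)$, we get $\theta([\partial_a,\delta])=\partial_a\theta(\delta)$. So the image of $\theta$ is closed under all $\partial_a$. Differentiating its reduced echelon basis shows that this basis is constant. Hence the image is $\Lambda\otimes F$ for a complex subspace $\Lambda\subseteq\mathfrak t$ of dimension $d$.

Consider the space of relations
$$\mathcal R=\{(c,c')\in\mathbf 1^\perp\times\mathbf 1^\perp:\ \langle c,\delta x/x\rangle+\langle c',\delta y/y\rangle=0\text{ for all }\delta\}.$$
Write an element of $\mathcal R$ as a combination of integer vectors in $\mathbf 1^\perp\times\mathbf 1^\perp$ whose coefficients are linearly independent over $\mathbb Q$. By Rosenlicht's result, the corresponding monomials in $x$ and $y$ are algebraic over $K$. So these integer vectors lie in $\mathcal R$. Consequently, $\mathcal R$ is invariant under every field automorphism of $\mathbb C$.

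Since $r$ is irrational, there is an automorphism $\sigma$ with $\sigma(r)\ne r$. Put $\Lambda'=\sigma(\Lambda)$. We have $(-rc,c)\in\mathcal R$ for all $c\in\Lambda^\perp$, and therefore $(-\sigma(r)c,c)\in\mathcal R$ for all $c\in\Lambda'^\perp$. Inserting (7) yields
$$\langle c,\eta\rangle+\big(\sigma(r)/r-1\big)\langle c,\Pi_z\eta\rangle=0,\qquad c\in\Lambda'^\perp,\ \eta\in\Lambda.$$
By Lemma 3.1(2), the points $z(\beta)$ are Zariski dense in $X$. So $\langle c,\Pi_z\eta\rangle$ is independent of $z$.

Let $J=\{a\in A:e_a\notin\Lambda'\}$. This is the union of the supports of all $c\in\Lambda'^\perp$. By Lemma 5.1(1), $\Theta_a$ is $\eta$-homogeneous for all $a\in J$ and $\eta\in\Lambda$. There are three cases.

- If $J=\emptyset$, then $d=m-1$.
- If $J=A$, then $d=0$ by Lemma 5.1(2).
- Otherwise, choose $a\in J$ and $k\in A\setminus J$. Then $e_k\in\Lambda'$, and hence $e_k\in\Lambda$. This contradicts Lemma 5.1(3).

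Finally, suppose that $d=0$ for $K=\mathbb C(\beta)$. Then the $\partial_a$ span all $\mathbb C$-derivations of $F$. With $\beta$ normalized like $x$ and $y$, each such derivation satisfies
$$\frac{\delta(y_a/\beta_a)}{y_a/\beta_a}-r\,\frac{\delta x_a}{x_a}=0.$$
Rosenlicht's result over $\mathbb C$ shows that every $x_a$ is constant. This contradicts Lemma 3.1(2), since $\mu\ge1$. □

## 6. Limits of Network Reduction

We first measure the power of a solver call. Its data may be degenerate, so the previous theorems cannot be applied to it directly.

**Lemma 6.1.** *Consider a solver call on a network with $m'$ arcs whose data lie in a differential field $K$. After shrinking $\Omega$, its output generates a field $K'(f)$, where $K'\supseteq K$ is a differential field and all $\partial_af/f$ lie in $K'$. The transcendence degree of $K'/K$ is at most $m'-1$. If $r$ is rational, then $[K':K]$ is at most the degree of the called network.*

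*Proof.* We mark the data of the called network by primes. We may assume that $x'$ has a constant support $S\subseteq A'$ and constant signs. Let $K'$ be generated over $K$ by $x'$ and the ratios of the $y_j'$, $j\in S$. Let $f$ be one of these $y_j'$. The linear constraints bound the transcendence degree of $K'/K$ by $\mu'+\nu'=m'-1$.

Let $\ell_1,\ell_2,\dots$ be a basis over $K$ of the vectors of $L'$ supported in $S$. Write $x'=\ell_0+\sum_{i\geq 1}t_i\ell_i$ with $\ell_0$ defined over $K$. The optimality conditions are $\langle y',\ell_i\rangle=0$ for $i\ge1$. Their Jacobian with respect to $t$ has the entries
$$r\sum_{j\in S}(y_j'/x_j')\,\ell_{ij}\,\ell_{i'j}$$
and is positive definite at real points. Differentiating the conditions and dividing by $f$ therefore expresses the derivatives of $x'$ in $K'$. By (1), the logarithmic derivatives of the $y_j'$ lie in $K'$, too.

Now let $r=p/q$. Consider the projective pairs $(x,y)$ of the called network with support $S$ in $A'$ for which $y^q/x^p$ is proportional to $(\pm\beta_j'^{\,q})_{j\in S}$. They form a variety over $K$. The nonsingular Jacobian shows that $(x',y')$ is an isolated point of it. The parametrization (4), restricted to $S$, and Bézout's inequality bound the number of isolated points by $p^{\mu'}q^{\nu'}$. This bounds the number of conjugates of $(x',y')$ over $K$. □

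**Theorem 6.2.** *Let $r>0$, $r\ne1$, and consider a network with a core $\mathcal C$.*

1. *Let $r$ be rational and let $\mathcal C$ have degree $N\ge5$. Then $W$ cannot be computed on any $\Omega$ by closed-form steps, root steps of degree less than $N$, and solver calls on networks of degree less than $N$.*
2. *Let $r$ be irrational. Then $W$ cannot be computed on any $\Omega$ by closed-form steps, root steps of arbitrary degree, and solver calls on networks with fewer arcs than $\mathcal C$.*

*The same holds for the flow vector. Conversely, for every network, closed-form steps and one solver call per core compute $W$ around each point of a dense open set of resistances.*

*Proof.* The converse follows from (3) and Lemma 3.1(2).

For the lower bounds, note that the available functions generate a differential field after each step. By (2) and the definition of $W$, the flow and the power loss can be obtained from each other by closed-form steps. We remove the arcs that never carry flow and fix their resistances.

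Computations are inherited under splitting. To see this, choose a real point $\beta^*\in\Omega$ with no zero flow. Fixing $\beta_{A\setminus S}=\beta^*_{A\setminus S}$ gives a computation of $x^{(1)}_S=x_S/\varphi(x_S)$. Substituting $\beta_S=t\beta_S^*/W_1(\beta_S^*)$ gives a computation of $W_2(\beta_{A\setminus S},t)$. These affine substitutions preserve the kind of each step. Hence we may assume that the network is $\mathcal C$ itself and that $x$ and $y$ are computed.

(1) We claim that the Galois group from Theorem 4.4 contains $\mathfrak A_N$ over every field of the computation. By Lemma 6.1, it suffices to consider closed-form steps and extensions of degree less than $N$. The latter preserve the claim, because $\mathfrak A_N$ has no proper subgroup of index less than $N$ for $N\geq5$. Adjoining a transcendental element does not change the group.

Suppose that a closed-form step adjoins an element $f$ of finite degree $k$ to $K$. If all $\partial_af\in K$, then $kf-\operatorname{Tr}f$ is constant, so $f\in K$. If all $\partial_af/f\in K$, then $f^k/\operatorname{Norm}f$ is constant, so the extension is cyclic. A cyclic extension preserves the claim, since $\mathfrak A_N$ is perfect.

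Thus $W^q$ still has degree $N$ over the last field, a contradiction.

(2) Let $\mathcal C$ have $m\ge3$ arcs. By Lemma 6.1, the computation gives a chain of differential fields in which each extension has transcendence degree at most $m-2$. The ratios in Theorem 5.2 have transcendence degree $m-1$ over the first field and $0$ over the last. No value in between occurs. Hence one extension has transcendence degree at least $m-1$, a contradiction. □

**Corollary 6.3.** *For $r>0$, $r\ne1$, and any network, the following are equivalent.*

1. *$W$ has a closed form on some $\Omega$.*
2. *$W$ has a closed form around each point of a dense open set of resistances.*
3. *The network has no core, or $r$ is rational and every core has degree at most four.*

*Proof.* Clearly, (2) implies (1), and (1) implies (3) by Theorem 6.2. Assume (3). By Theorem 4.4, the power loss of each core is expressible by radicals around each point of a dense open set. The resistances of a core are positively homogeneous functions of disjoint sets of the original resistances. The map to them is therefore open, and the formulas can be composed by (3) on a dense open set. □

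We now return to one source and one sink and ignore arc directions. The *Wheatstone bridge* is $K_4$ without the edge $st$. A *Wheatstone composition* replaces its five edges by five two-terminal networks.

**Theorem 6.4.** *Let every arc of $G$ lie on an $s$-$t$-path, and let $r>0$, $r\ne1$.*

1. *For $r\notin\{2,1/2\}$, the resistance $\beta_{st}$ has a closed form on some $\Omega$ if and only if $G$ is $s$-$t$-series-parallel.*
2. *For $r\in\{2,1/2\}$, it has one if and only if $G$ arises from single arcs by series, parallel, and Wheatstone compositions. Equivalently, $G+st$ does not contain the wheel with four spokes as a minor.*

*Proof.* The graph $G+st$ is 2-connected. Splitting it along pairs of nodes gives cycles, bundles of parallel edges, and simple 3-connected graphs. The last ones are the cores. There is no core if and only if $G$ is $s$-$t$-series-parallel; see also Duffin [11].

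Let $r=p/q$. A core with $k\ge4$ nodes has at least $3k/2$ edges, one of which is the element $0$. Thus $\nu=k-2$ and $\mu\ge k/2$. For $k=4$, the core is $K_4$ and has degree $(pq)^2$. For $k\ge5$, its degree is at least $(pq)^3\ge8$. So the degree is at most four exactly if the core is $K_4$ and $pq=2$. Corollary 6.3 now gives both characterizations.

For the last statement, recall that every simple 3-connected graph with at least five nodes contains the wheel with four spokes as a minor. Moreover, a simple 3-connected graph is a minor of $G+st$ if and only if it is a minor of a core [21, Chapter 8]. □

**Example 6.5** (Gas Networks). For $r=2$, the degree is $2^\mu$. The smallest $s$-$t$-networks without a closed form arise by deleting an edge $st$ from the wheel with four spokes. They have seven pipes and Galois group $\mathfrak S_8$. For arbitrary balances, a core with $\mu\ge3$ independent cycles cannot be reduced in closed form to gas networks with fewer independent cycles. This holds however many such networks are used, however many nodes they have, and even if their resistances and balances depend on the entire input.

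**Example 6.6** (Water Networks). For $r=1.852=463/250$, already the Wheatstone bridge has degree
$$(463\cdot250)^2=13\,398\,062\,500.$$
Its resistance $\beta_{st}$ cannot be obtained by closed-form steps and roots of polynomials of any smaller degree.

## 7. Conclusions

We have classified the passive homogeneous networks whose power loss has a closed form in the resistances. For one source and one sink and $r\ne1$, the series-parallel formula of [14] admits exactly one extension: the Wheatstone composition for $r\in\{2,1/2\}$. For arbitrary balances, decomposition into cores minimizes the size of the largest network that an exact closed-form presolving method must still solve, apart from cores of degree at most four. Here, size means the degree for rational orders and the number of arcs for irrational orders.

Some questions remain open. For rational $r$, Theorem 6.2 does not exclude replacing a core by a network that has fewer arcs but at least the same degree. How many arcs can be saved in this way? For irrational $r$, which cores with equally many arcs can be computed from each other? Finally, our proofs use homogeneity throughout, and we do not know the corresponding classification for laws such as $x+x|x|$.
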